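# Which Confidence Regions Have a Submodular Exploration Bonus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for matroid semi-bandits can be run greedily because their exploration bonus is *submodular*. We ask whether this survives when the underlying Kullback–Leibler (KL) region is replaced by a tighter one. For arbitrary independent errors, it does not: among all finite $\phi$-divergences that grow at least as fast as KL, only KL has a submodular bonus, and every other one fails at every large radius. For *log-concave* errors, the bonus is submodular whenever $1/\phi''$ is concave, which covers the $\chi^2$ region. For Rényi regions we obtain a complete classification, and it has a gap: the bonus is submodular for all log-concave errors and all levels if and only if the order lies in $[1,2]\cup\{\infty\}$.

## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly chooses a set of arms and sees the reward of each chosen arm. An optimistic learner maintains a confidence region for the mean rewards and maximizes $L(A)+F(A)$. Here $L(A)$ is the estimated reward of the set $A$, and the *exploration bonus* $F(A)$ is the largest total error on $A$ that the region allows. When arms are independent, their errors partly cancel, and a good bonus is not additive (Combes et al., 2015; Degenne & Perchet, 2016).

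Perrault, Perchet & Valko (2019) showed that regions defined by a separable convex constraint have a submodular bonus. They deduced that, on the bases of a matroid, Greedy finds $S$ with $L(S)+2F(S)\ge\max(L+F)$.

For independent errors with a given law, the natural separable region is the set of means over a KL ball around that law, and its bonus is the Chernoff bound. This bound can overstate a tail probability by an unbounded factor. Balls of other divergences give the sharper bounds of Bentkus (2004) and Pinelis (2014), but their regions need not be separable. This raises two questions:

1° *Does any divergence other than KL give a submodular bonus for all independent errors?*

2° *Which divergences do so for log-concave errors, such as Gaussian, Beta and Gamma posteriors with shape parameters at least one?*

**Our contributions.** Theorem 1 answers the first question negatively, with no smoothness assumption on the divergence. It is a converse to the submodularity theorem of Perrault et al. For the second question, Theorem 2 gives a general sufficient condition, and Theorem 3 settles the Rényi family. Table 1 summarizes these results. Section 4 shows that the new bonuses let Greedy compete with exact quantiles, which Greedy run on the quantiles themselves cannot do.

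**Related work.** Two positive cases were known, and they are the endpoints of the Rényi family. The KL case is due to Perrault et al. (2019), who built on He et al. (2012). At order $\infty$, the bonus is an expected shortfall, which is proportional to the cost of a newsvendor pooling game. Özen et al. (2011) showed that this cost need not be submodular. Chen et al. (2019) proved that it is submodular for independent demands with log-concave densities. Theorem 2 contains the latter result, and Theorem 3 shows that one cannot interpolate between the endpoints.

Divergence balls are standard in robust optimization and risk measurement (Ahmadi-Javid, 2012; Ben-Tal et al., 2013; Pichler & Schlotter, 2018). Ghamami & Glasserman (2019) study the submodularity of portfolio risk as a set function, chiefly for the standard deviation. Wang & Yu (2026) study a different notion, defined by pointwise maxima and minima of random variables. Entropic functionals have also been singled out through additivity (Mu et al., 2024) and studied through chain-rule inequalities (Lacker, 2018). We assume neither property.

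## 2 Background

Let $[n]$ be the set of arms and $\mathbf e_A$ the incidence vector of $A\subset[n]$. A set function $F$ is *submodular* if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B$.

The *errors* $\xi_1,\dots,\xi_n$ are independent centered variables with $\mathbb E e^{c|\xi_i|}<\infty$ for some $c>0$. Their law may be a centered posterior or a reference law. We write $\xi_A=\sum_{i\in A}\xi_i$. A variable is *log-concave* if it is constant or has a log-concave density. This class is closed under independent sums. The upper quantile of $V$ is $q_\delta(V)=\inf\{x:\mathbb P(V>x)\le\delta\}$.

### 2.1 Divergence Regions

**Definition 1.** A *generator* is a continuous convex function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(1)=0$ and
$$\liminf_{p\to\infty}\frac{\phi(p)}{p\log p}>0 .$$

The growth condition ensures that the regions below are bounded. The KL generator is $\phi_{\rm KL}(p)=p\log p-p+1$.

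Fix a radius $\beta>0$. Call a random variable $D\ge0$ *feasible* if $\mathbb E D=1$ and $\mathbb E\phi(D)\le\beta$. The confidence region for the errors is $\mathcal C=\{\mathbb E[D\boldsymbol\xi]:D\text{ feasible}\}$, and its bonus is
$$F(A)=\sup_{\mathbf c\in\mathcal C}\mathbf e_A^{\mathsf T}\mathbf c=\rho(\xi_A),\qquad \rho(V)=\sup_{D\text{ feasible}}\mathbb E[DV].$$
By Jensen's inequality, we may take $D$ to be a function of $V$. Hence $\rho(V)$ depends only on the law of $V$, and $F$ is non-decreasing with $F(\emptyset)=0$. Shifting the errors by constants adds a linear function to $F$, so our counterexamples need not be centered.

**Example 1.** For $\phi_{\rm KL}$, the bonus is the Chernoff bound (see Ahmadi-Javid, 2012):
$$F(A)=\inf_{s>0}\Big\{s\beta+\sum_{i\in A}s\log\mathbb E e^{\xi_i/s}\Big\}.\tag{1}$$
Gaussian errors with variances $1/N_i$ give $\sqrt{2\beta\sum_{i\in A}1/N_i}$, the bonus of ESCB (Combes et al., 2015).

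### 2.2 Rényi Regions

The Rényi region of *order* $\gamma\in(1,\infty)$ and *level* $\delta\in(0,1)$ has the constraint $\mathbb E D^\gamma\le\delta^{1-\gamma}$. It corresponds to
$$\phi(p)=p^\gamma-1-\gamma(p-1),\qquad \beta=\delta^{1-\gamma}-1.$$
Order $2$ is the $\chi^2$ region. Order $1$ is the KL region with $\beta=\log(1/\delta)$, and order $\infty$ has the constraint $D\le1/\delta$. At a fixed level, the regions shrink as the order grows. We write $R_\delta$ for the corresponding functional $\rho$.

**Fact 1** (Dentcheva et al., 2010; Pichler & Schlotter, 2018, Theorem 13). Let $\gamma\in(1,\infty]$ and $1/\alpha+1/\gamma=1$. For $V\in L^\alpha$,
$$R_\delta(V)=\inf_{\tau\in\mathbb R}\Big\{\tau+\big(\mathbb E(V-\tau)_+^\alpha/\delta\big)^{1/\alpha}\Big\}.\tag{2}$$

## 3 (Non-)submodularity of the Bonus

*Table 1. Is the bonus submodular at every radius or level?*

| Region | Arbitrary independent errors | Log-concave errors |
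|---|---|---|
| KL | Yes (Perrault et al.) | Yes (Perrault et al.) |
| Other $\phi$ with $1/\phi''$ concave, such as $1<\gamma\le2$ | **No** | **Yes** |
| $2<\gamma<\infty$ | **No** | **No** |
| $\gamma=\infty$ | No (Özen et al.) | Yes (Chen et al.) |
| Every remaining generator | **No** | Not classified |

### 3.1 Arbitrary Independent Errors

A bandit algorithm enlarges its radius over time, so large radii matter most. Our first result rules out all of them.

**Theorem 1.** *Let $\phi$ be a generator.*

* *If $\phi$ is a positive multiple of $\phi_{\rm KL}$, then $F$ is submodular for every radius and all independent errors.*
* *Otherwise, there is $\beta_0$ such that, for every $\beta\ge\beta_0$, some three independent errors, each taking finitely many values, have a bonus that is not submodular.*

The first item is the known direction. In the second, three arms are necessary, because $\rho$ is subadditive.

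The proof is in Appendix A. Submodularity forces $\rho$ to be concave in the variance of added Gaussian noise. For each error law, this concavity has a certificate, which is an affine function. A minimax argument yields one certificate that works for all laws. The resulting differential inequality forces the conjugate of $\phi$ to be exponential.

### 3.2 Log-Concave Errors

**Theorem 2.** *Let $\phi$ be a generator that is $C^2$ on $(0,\infty)$, with $\phi''>0$ and $1/\phi''$ concave. If the errors are log-concave, then $F$ is submodular for every radius. This remains true if feasibility also requires $D\le b$, for any $b>1$.*

The proof is in Appendix B. It represents the divergence constraint by one fictitious arm with error $-\phi'(U)$, where $U$ is uniform. This arm is log-concave exactly when $1/\phi''$ is concave. The same condition is familiar from the tensorization of $\phi$-entropies (Latała & Oleszkiewicz, 2000). Taking $b=1/\delta$ and a radius large enough to be inactive recovers the theorem of Chen et al. (2019).

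### 3.3 The Rényi Family

**Theorem 3.** *Consider Rényi regions of order $\gamma\in[1,\infty]$.*

* *The bonus is submodular for all log-concave errors and all levels if and only if $\gamma\in[1,2]\cup\{\infty\}$.*
* *For every $\gamma>1$ and every $\delta\le1/e$, some three independent two-valued errors have a bonus that is not submodular.*

The proof is in Appendix C. The threshold $1/e$ does not depend on $\gamma$, so letting the order tend to $1$ as $\delta\to0$ does not circumvent Theorem 1.

## 4 Calibrated Optimism under Matroid Constraints

Let $\mathcal I$ and $\mathcal B$ be the independent sets and the bases of a matroid of rank $m$ on $[n]$. Let $L$ be linear with $L(\emptyset)=0$. Greedy builds a basis by repeatedly adding the arm that maximizes the objective among those that preserve independence.

**Fact 2** (Perrault et al., 2019, Theorem 3). If $F$ is non-decreasing and submodular with $F(\emptyset)=0$, then Greedy on $L+F$ uses $O(mn)$ evaluations and returns $S\in\mathcal B$ with $L(S)+2F(S)\ge L(O)+F(O)$ for all $O\in\mathcal B$.

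The smallest bonus that is valid at level $\delta$ for each set is the quantile $q_\delta(\xi_A)$, as in Bayes-UCB (Kaufmann et al., 2012). Greedy cannot use it directly, but it can use the bonuses of Theorem 3.

**Proposition 1.**

* *Let the errors be log-concave, let $\gamma\in(1,2]\cup\{\infty\}$, and put $c_\alpha=\Gamma(\alpha+1)(e/\alpha)^\alpha$. Greedy on $A\mapsto L(A)+R_\delta(\xi_A)$ returns $S$ with*
$$L(S)+2\,q_{\delta/c_\alpha}(\xi_S)\ \ge\ L(O)+q_\delta(\xi_O)\qquad\text{for all }O\in\mathcal B .$$
* *Fix $\delta\le1/3$. There are uniform matroids and log-concave errors for which Greedy on $A\mapsto L(A)+q_\delta(\xi_A)$ returns $S$ with $L(S)\le1/4$ and $|\xi_S|\le1$, while some basis has objective value of order $\sqrt m$.*

The proof is in Appendix D. The loss in level is $c_2=e^2/2$ for $\chi^2$ and $c_1=e$ for order $\infty$. The Chernoff bonus is not calibrated up to any constant: an exponential error exceeds it with probability $(1+o(1))\,\delta/(e\log(1/\delta))$ as $\delta\to0$.

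If no error is constant, the bonuses of Theorem 2 are positive on nonempty sets. The LocalSearch guarantee of Perrault et al. for $\mathcal I$ then applies as well.

**Remark 1.** Order $\infty$ is the tightest, but finite orders are valid for more error laws. Suppose the true errors $\xi_i'$ are independent and satisfy $\mathbb E(\xi'_i-\tau)_+^\alpha\le\mathbb E(\xi_i-\tau)_+^\alpha$ for all $\tau$. Replacing summands one at a time in (2) gives $q_\delta(\xi'_A)\le R_\delta(\xi'_A)\le R_\delta(\xi_A)$. So only the reference law must be log-concave, and this domination condition weakens as $\alpha$ grows. Theorem 2 covers every $\alpha\ge2$, the range of the Bentkus–Pinelis comparison inequalities.

## 5 Discussion

For general independent errors, submodularity characterizes Chernoff's method among the divergences of Definition 1. For log-concave errors, it holds for a large class of tighter regions. These are structural results: we claim neither a better order of regret nor computational hardness in the negative cases.

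Two questions remain. For $2<\gamma<\infty$, our log-concave counterexample occurs at a particular level, and we do not know whether one exists at arbitrarily small levels. We also do not know which generators outside Theorem 2 and the Rényi family work for log-concave errors.

## A Proof of Theorem 1

We begin with a case of the partial minimization principle of Topkis (1978).

**Lemma 1.** *Suppose that $F(A)=\inf_{s>0}G(A,s)$ and that, for all $A,B$ and $s\le s'$,*
$$G(A\cap B,s)+G(A\cup B,s')\le G(A,s)+G(B,s').\tag{3}$$
*Then $F$ is submodular.*

*Proof.* For any $s,s'$ we have $F(A\cap B)+F(A\cup B)\le G(A,s)+G(B,s')$, exchanging the roles of $A$ and $B$ if $s>s'$. Take the infimum. ∎

Each summand $s\log\mathbb E e^{\xi_i/s}$ in (1) is non-increasing in $s$. This gives (3) and proves the first item.

### A.1 A Gaussian Test

Let $\ell(z)=\sup_{p\ge0}\{pz-\phi(p)\}$. This function is finite, convex, non-decreasing and bounded below, and $\ell(0)=0$. Its right derivative $\ell'$ rises from $0$ at $-\infty$ to $\infty$ at $+\infty$, and satisfies
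$$\phi(\ell'(z))=z\ell'(z)-\ell(z).$$
The growth condition gives a constant $C>0$ such that $\ell(z)$ and $\ell'(z)$ are at most $C(1+e^{Cz})$. Let $g=d\ell'$ be the Stieltjes measure of $\ell'$. It is locally finite and has unbounded support. Since $pz\le\phi(p)+\ell(z)$,
$$\rho(V)\le\tau+s\beta+s\,\mathbb E\,\ell\big((V-\tau)/s\big)\qquad(\tau\in\mathbb R,\ s>0).\tag{4}$$

A *test density* is a finite mixture of densities, each the convolution of a compactly supported law with a nondegenerate Gaussian. It is *balanced* if $\int\ell'f\,dz=1$. For a test density $f$ and an affine function $h$, define
$$\beta(f)=\int\phi(\ell')f\,dz>0,\qquad Q(f,h)=\int\big(f''+2hf'+h^2f\big)\,dg .$$
Both are linear in $f$. Since $f>0$ and $g$ has unbounded support, the quadratic part $\int h^2f\,dg$ is positive definite in $h$.

**Lemma 2.** *If $f$ is balanced and $\min_hQ(f,h)>0$, then submodularity fails at radius $\beta=\beta(f)$. The errors can be chosen as $Z\sim f$ and two Gaussians. They can also be chosen as three variables with finitely many values.*

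*Proof.* Let $Z_v$ be $Z$ plus an independent $\mathcal N(0,2v)$ variable. Its density $f^v$ satisfies $\partial_vf^v=(f^v)''$. This family extends to small negative $v$, because every component of $f$ has a Gaussian factor. Put
$$\Psi(v,\tau,s)=\tau+s\beta+s\int\ell\big((z-\tau)/s\big)f^v(z)\,dz .$$
The substitution $z=\tau+sy$ shows that $\Psi$ is smooth near $(0,0,1)$. With $D=\ell'((Z_v-\tau)/s)$,
$$\partial_\tau\Psi=1-\mathbb E D,\qquad\partial_s\Psi=\beta-\mathbb E\phi(D).$$
Where both derivatives vanish, $D$ is feasible and $\mathbb E[DZ_v]=\Psi$, so $\rho(Z_v)=\Psi$ by (4). By assumption, both vanish at $(0,0,1)$.

We compute the Hessian there in a direction $(c,a_0,a_1)$, and write $h(z)=a_0+a_1z$. Suppose first that $\ell$ is smooth. Along $(a_0,a_1)$, the function $s\ell((z-\tau)/s)$ has first derivative $\Lambda=-a_0\ell'-a_1(z\ell'-\ell)$ and second derivative $h^2\ell''$. Moreover, $\Lambda'=-h\ell''$. Integrating by parts, the second derivative of $\Psi$ is
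$$c^2\!\int\ell f''''dz+2c\!\int\Lambda f''dz+\int h^2\ell''f\,dz=\int\big(c^2f''+2chf'+h^2f\big)\,dg .$$
The final formula extends to our $\ell$ by mollification. Indeed, both it and the derivatives of $\Psi$ are integrals of $\ell$ against fixed functions with Gaussian decay.

This Hessian equals $c^2Q(f,h/c)$ if $c\ne0$, and $\int h^2f\,dg$ if $c=0$. It is therefore positive definite, and $\Psi$ is strictly convex near $(0,0,1)$. For small $v>0$, the implicit function theorem gives a stationary point $(\tau,s)$ of $\Psi(2v,\cdot,\cdot)$ close to $(0,1)$. Then
$$2\rho(Z_v)\le2\Psi\big(v,\tfrac\tau2,\tfrac{1+s}2\big)<\Psi(0,0,1)+\Psi(2v,\tau,s)=\rho(Z_0)+\rho(Z_{2v}).$$
With $\xi_1=Z$ and $\xi_2,\xi_3\sim\mathcal N(0,2v)$, this violates submodularity for $\{1,2\}$ and $\{1,3\}$.

Finally, round each error toward zero on finite grids that become finer and wider. Let $V$ be one of the four sums involved and $V_k$ its rounded version. By (4) and dominated convergence,
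$$|\rho(V_k)-\rho(V)|\le\rho(|V_k-V|)\le s\beta+s\,\mathbb E\,\ell(|V_k-V|/s)\longrightarrow s\beta .$$
Since $s>0$ is arbitrary, $\rho(V_k)\to\rho(V)$, and the strict inequality persists. ∎

### A.2 Only KL Passes the Test

Let $f_{y,\sigma}$ be the $\mathcal N(y,\sigma^2)$ density, and let $U_\sigma(y)=\int\ell'f_{y,\sigma}\,dz$. The function $U_\sigma$ increases from $0$ to $\infty$, with $U_\sigma'(y)=\int f_{y,\sigma}\,dg>0$. Since $U_\sigma(y)=O(e^{Cy})$ as $y\to\infty$,
$$\liminf_{y\to\infty}U_\sigma'(y)/U_\sigma(y)\le C\qquad\text{for every }\sigma.\tag{5}$$
Differentiating the Gaussian density gives
$$Q(f_{y,\sigma},h)=\int\Big[\Big(h(z)-\frac{z-y}{\sigma^2}\Big)^2-\frac1{\sigma^2}\Big]f_{y,\sigma}\,dg\ \ge\ -\frac{U'_\sigma(y)}{\sigma^2}.\tag{6}$$

**Lemma 3.** *If $\min_hQ(f,h)\le0$ for every balanced $f$, then $\phi$ is a positive multiple of $\phi_{\rm KL}$.*

*Proof.* **One certificate for all densities.** Each set $\{h:Q(f,h)\le0\}$ is compact. Mixtures of balanced densities $f_1,\dots,f_k$ are balanced, so the minimax theorem gives
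$$\min_h\max_jQ(f_j,h)=\max_{\mathbf w}\min_hQ\Big(\sum_jw_jf_j,\,h\Big)\le0,$$
where $\mathbf w$ ranges over probability vectors. By the finite intersection property, a single $h(z)=a_0+a_1z$ satisfies $Q(f,h)\le0$ for all balanced $f$. Fix this $h$.

**Removing the balance constraint.** Take Gaussian densities $f_+,f_-$ such that the numbers $c_\pm=\int\ell'f_\pm\,dz-1$ satisfy $c_+>0>c_-$. The mixture proportional to $|c_-|f_++c_+f_-$ is balanced, so
$$Q(f_+,h)/c_+\le Q(f_-,h)/c_- .$$
Choose $\nu\in\mathbb R$ between the supremum of the left side and the infimum of the right side. Then
$$Q(f_{y,\sigma},h)\le\nu\,(U_\sigma(y)-1)\qquad\text{for all }y,\sigma.\tag{7}$$
This includes the case $U_\sigma(y)=1$, in which $f_{y,\sigma}$ is itself balanced.

By (6) and (7), $\nu(U_\sigma-1)\ge-U_\sigma'/\sigma^2$. Let $y\to-\infty$ along a sequence on which $U'_\sigma\to0$. This gives $\nu\le0$. Next, divide by $U_\sigma$ and let $y\to\infty$ as in (5). This gives $\nu\ge-C/\sigma^2$ for every $\sigma$. Hence $\nu=0$.

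**The certificate is constant.** Suppose $a_1\ne0$, and take $y=0$ in (6). There is $r$ such that, for all large $\sigma$, the bracket is at least $1$ on $\{|z|>r\}$. It is at least $-\sigma^{-2}$ everywhere. So (7) gives
$$\int_{|z|>r}e^{-z^2/(2\sigma^2)}\,dg\le g([-r,r])/\sigma^2 .$$
Letting $\sigma\to\infty$ shows that $g$ has bounded support, a contradiction. Hence $h\equiv a_0$.

**Conclusion.** With $u=U'_\sigma$, inequality (7) reads
$$u''-2a_0u'+a_0^2u\le0 .$$
Thus $e^{-a_0y}u(y)$ is concave and positive on $\mathbb R$, hence constant. Since $U_\sigma(-\infty)=0$, we get $a_0>0$ and $U_\sigma(y)=c_\sigma e^{a_0y}$. Letting $\sigma\to0$ yields $\ell'(z)=ce^{a_0z}$ with $c>0$, that is, $\phi'(p)=a_0^{-1}\log(p/c)$. As $\phi$ attains its minimum $0$ at $1$, we have $c=1$ and $\phi=\phi_{\rm KL}/a_0$. ∎

### A.3 Reaching Every Larger Radius

*Proof of the second item of Theorem 1.* By Lemma 3, some balanced $f$ has $\eta=\min_hQ(f,h)>0$. Set $\beta_0=\beta(f)$. Lemma 2 covers $\beta=\beta_0$, so let $\beta>\beta_0$.

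Write $U=U_1$. Choose $y_0$ with $U(y_0)=1/2$. By (5), choose $y_k\to\infty$ with $U(y_k)>1$ and $U'(y_k)\le(C+1)U(y_k)$. Let $\pi_k\in(0,1)$ be such that
$$f_k=\pi_kf_{y_k,1}+(1-\pi_k)f_{y_0,1}$$
is balanced. Then $\pi_kU(y_k)\in[1/2,1]$. By (6), $Q(f_k,h)\ge-K$ for all $k$ and $h$, where $K=C+1+U'(y_0)$. By Jensen's inequality,
$$\beta(f_k)\ge\pi_k\,\phi(U(y_k))\ge\frac{\phi(U(y_k))}{2U(y_k)}\longrightarrow\infty .$$
For large $k$, there is therefore $\varepsilon_k\in(0,1)$ such that the balanced density $(1-\varepsilon_k)f+\varepsilon_kf_k$ has radius exactly $\beta$, and $\varepsilon_k\to0$. For every $h$, its value of $Q$ is at least $(1-\varepsilon_k)\eta-\varepsilon_kK$, which is eventually positive. Apply Lemma 2. ∎

## B Proof of Theorem 2

Fix $b>1$. For integrable $V$, the expected shortfall
$$M(V)=\min_\tau\{\tau+b\,\mathbb E(V-\tau)_+\}=b\int_0^{1/b}q_u(V)\,du$$
is subadditive. Write $V\preceq V'$ if $u\mapsto q_u(V')-q_u(V)$ is non-increasing. This is the *dispersive order*. It is transitive, constants lie below every variable, and $sV\preceq s'V$ for $0<s\le s'$.

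**Fact 3** (Lewis & Thompson, 1981; Shaked & Shanthikumar, 2007, Section 3.B). If $V\preceq V'$ and $Z$ is log-concave and independent of both, then $Z+V\preceq Z+V'$. In particular, $Z\preceq Z+Y$ for every $Y$ independent of $Z$.

**Lemma 4.** *If $V\preceq V'$, $X$ is independent of both, and all three are integrable, then*
$$M(V'+X)-M(V')\le M(V+X)-M(V).$$

*Proof.* Realize the two laws as $q_U(V)$ and $q_U(V')$, with $U$ uniform on $(0,1)$ and independent of $X$. Their difference $\Delta$ is a non-increasing function of $U$, so $M(\Delta)=M(V')-M(V)$. Subadditivity gives $M(V'+X)\le M(V+X)+M(\Delta)$. ∎

Fact 3 and Lemma 4 already give the expected shortfall case of Chen et al. (2019), and we claim no novelty up to this point. The new step is the representation (8).

*Proof of Theorem 2.* **A fictitious arm.** Let $F^b$ be the bonus under the extra constraint $D\le b$, and let $\ell_b(z)=\max_{0\le p\le b}\{pz-\phi(p)\}$. Consider the Lagrangian
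$$\mathbb E[D\xi_A]+\tau(1-\mathbb E D)+s(\beta-\mathbb E\phi(D)).$$
It is affine in $(\tau,s)$. For $s>0$, it is concave and weakly upper semicontinuous in $D$ on the weakly compact set $\{0\le D\le b\}\subset L^1$. The minimax theorem gives
$$F^b(A)=\inf_{\tau\in\mathbb R,\,s>0}\big\{\tau+s\beta+s\,\mathbb E\,\ell_b((\xi_A-\tau)/s)\big\}.$$
Let $W=-\phi'(U)$, with $U$ uniform on $(0,b)$ and independent of the errors. Since $\phi'$ is increasing,
$$\ell_b(z)=-\phi(0)+\int_0^b(z-\phi'(p))_+\,dp=-\phi(0)+b\,\mathbb E(z+W)_+ .$$
Therefore
$$F^b(A)=\inf_{s>0}G(A,s),\qquad G(A,s)=s(\beta-\phi(0))+M(\xi_A+sW).\tag{8}$$

Put $\psi=1/\phi''$ and $p(\cdot)=(\phi')^{-1}$, so that $p'=\psi(p)$. On the interval $\phi'((0,b))$, the density of $-W$ is $\psi(p(z))/b$. Its logarithm is locally Lipschitz, with derivative $\psi'(p(z))$ almost everywhere. This derivative is non-increasing because $\psi$ is concave. Hence $W$ is log-concave.

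**Submodularity of $F^b$.** Let $s\le s'$. Two applications of Fact 3 give
$$\xi_{A\cap B}+sW\ \preceq\ \xi_{A\cap B}+s'W\ \preceq\ \xi_B+s'W .$$
The first uses the log-concavity of $\xi_{A\cap B}$, and the second that of $\xi_{A\cap B}+s'W$. Lemma 4 with $X=\xi_{A\setminus B}$ yields
$$M(\xi_{A\cup B}+s'W)-M(\xi_B+s'W)\le M(\xi_A+sW)-M(\xi_{A\cap B}+sW).$$
This is (3), so $F^b$ is submodular by Lemma 1.

**Removing the cap.** It remains to show that $F^b\uparrow F$ as $b\to\infty$. Let $D$ be feasible and unbounded. Define $D_k=D$ on $\{D<k\}$ and $D_k=\mathbb E[D\mid D\ge k]$ elsewhere. Then $D_k$ is bounded, and it is feasible by Jensen's inequality. Choose $s$ so large that $\ell(|\xi_A|/s)$ is integrable. Using $pz\le\phi(p)+\ell(z)$ and Jensen's inequality again,
$$\mathbb E\big[|D-D_k|\,|\xi_A|\big]\le2s\,\mathbb E\big[\big(\phi(D)+\ell(|\xi_A|/s)\big)\mathbb I\{D\ge k\}\big]\longrightarrow0 .$$
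So $F$ is a pointwise limit of submodular functions. ∎

## C Proof of Theorem 3

**Orders in $[1,2]\cup\{\infty\}$.** For $1\le\gamma\le2$, the function $1/\phi''$ is a positive multiple of $p^{2-\gamma}$, which is concave. Theorem 2 applies. Order $\infty$ is its capped version with an inactive radius.

**Orders in $(2,\infty)$.** Here $\ell'(z)=(1+z/\gamma)_+^{1/(\gamma-1)}$. In the variable $x=z+\gamma$, the measure $g$ is supported on $[0,\infty)$, with density proportional to
$$k(x)=x^{-\theta},\qquad\theta=\frac{\gamma-2}{\gamma-1}\in(0,1).$$
For $r>0$, replace $f(x)$ by $f(x/r)/r$ and $h(x)$ by $h(x/r)/r$. This multiplies $Q(f,h)$ by $r^{-2-\theta}$ and $\int\ell'f$ by $r^{1-\theta}$. Thus any test density can be balanced without changing the sign of $\min_hQ$. By Lemma 2, it suffices to find a log-concave test density with $\min_hQ>0$.

Let $f$ be the uniform law on $[\varepsilon,1]$ convolved with $\mathcal N(0,\sigma^2)$, where $0<\varepsilon<1/2$. It is log-concave. Split $k$ with a smooth cutoff that equals $1$ near $[\varepsilon,1]$ and has compact support in $(0,\infty)$. Integrate the smooth part by parts. The other part contributes $o(1)$ as $\sigma\to0$, by Gaussian decay. So, up to a positive factor, the coefficients of the quadratic function $Q(f,\cdot)$ converge to those of
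$$Q_0(h)=\big[k'-2hk\big]_\varepsilon^1+\int_\varepsilon^1h^2k\,dx .$$
Let $\|h\|=\max_{[0,1]}|h|$. There is an absolute constant $c_0>0$ with $\int_{1/2}^1h^2\,dx\ge c_0\|h\|^2$ for all affine $h$. Hence
$$Q_0(h)\ge\theta\varepsilon^{-1-\theta}-\theta-4\varepsilon^{-\theta}\|h\|+c_0\|h\|^2\ge\theta\varepsilon^{-1-\theta}-\theta-\frac{4\varepsilon^{-2\theta}}{c_0}.$$
Since $0<\theta<1$, the last expression is positive for small $\varepsilon$. Fix such an $\varepsilon$. The quadratic part of $Q_0$ is positive definite, so the minimum depends continuously on the coefficients. Thus $\min_hQ(f,h)>0$ for small $\sigma$.

**Two-valued errors.** Let $\gamma>1$ and $\lambda=\log(1/\delta)\ge1$. Let $Z$ be Bernoulli with parameter $\varepsilon$. Let $X$ and $Y$ each equal $0$ with probability $e^{-\eta}$ and $-2$ otherwise, where $0<\eta<\lambda/2$. Take the three variables independent.

For $\tau\ge-1$, the objective in (2) for $Z+X$ at level $\delta$ equals the objective for $Z$ at level $\delta e^{\eta}<1$. At $\tau=-1$, this objective is bounded below by a positive constant, while at $\tau=0$ it tends to $0$ with $\varepsilon$. By convexity, for small $\varepsilon$ both infima may be restricted to $\tau\ge-1$. The same argument applies to $Z+X+Y$, so
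$$R_\delta(Z+X)=R_\delta(Z+Y)=R_{\delta e^{\eta}}(Z),\qquad R_\delta(Z+X+Y)=R_{\delta e^{2\eta}}(Z).$$
For finite $\gamma$ and $x>0$, the value $R_{e^{-x}}(Z)$ is the largest $p\in[0,1]$ with
$$p^\gamma\varepsilon^{1-\gamma}+(1-p)^\gamma(1-\varepsilon)^{1-\gamma}\le e^{(\gamma-1)x}.$$
This value tends to $0$ with $\varepsilon$, so the second term tends to $1$ and
$$\varepsilon^{-1/\alpha}R_{e^{-x}}(Z)\longrightarrow w(x)=\big(e^{(\gamma-1)x}-1\big)^{1/\gamma}.$$
The sign of $w''(\lambda)$ is that of $e^{(\gamma-1)\lambda}-\gamma$, which is positive since $\lambda\ge1$. For $\gamma=\infty$, the same limit holds with $w(x)=e^x$.

In both cases, $w(\lambda)+w(\lambda-2\eta)>2w(\lambda-\eta)$ for small $\eta$. Fix such an $\eta$. For small $\varepsilon$,
$$R_\delta(Z)+R_\delta(Z+X+Y)>R_\delta(Z+X)+R_\delta(Z+Y).\qquad∎$$

## D Proof of Proposition 1

**First item.** By Theorem 3 and Fact 2, it suffices to show that
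$$q_\delta(V)\le R_\delta(V)\le q_{\delta/c_\alpha}(V)$$
for log-concave $V$. These bounds are known (see Pinelis, 2014), and we include the short proof.

The lower bound holds for any $V\in L^\alpha$, by (2) and Markov's inequality for $(V-\tau)_+^\alpha$. For the upper bound, we may assume that $V$ is not constant. Let $p=\delta/c_\alpha$ and $u=q_p(V)$. The tail function of $V$ is log-concave, so there is $r>0$ with $\mathbb P(V>x)\le pe^{-r(x-u)}$ for all $x$. With $\tau=u-\alpha/r$, integration gives
$$\mathbb E(V-\tau)_+^\alpha\le p\,e^\alpha\,\Gamma(\alpha+1)\,r^{-\alpha}=\delta(\alpha/r)^\alpha .$$
Hence $R_\delta(V)\le u$ by (2).

**Second item.** Take the uniform matroid of rank $m$ on the following $2m+1$ arms:

* one *wide* arm, with estimate $0$ and error $Z$ uniform on $[-1,1]$;
* $m$ *narrow* arms, with estimate $0$ and errors uniform on $[-2\delta,2\delta]$;
* $m$ *known* arms, with estimate $1/(4m)$ and no error.

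The three singleton values are $1-2\delta$, $2\delta(1-2\delta)$ and $1/(4m)$. Since $\delta\le1/3$, Greedy first takes the wide arm. For a narrow error $X$,
$$\mathbb P(Z+X>1-2\delta)=\mathbb E[\delta+X/2]=\delta,$$
so adding one narrow arm leaves the quantile unchanged. Greedy therefore takes a known arm at every later step, and ends with $L(S)\le1/4$ and $\xi_S=Z$. By the central limit theorem, the basis of narrow arms has quantile $(1+o(1))\,2\delta z_\delta\sqrt{m/3}$, where $z_\delta>0$ is the upper $\delta$-quantile of the standard Gaussian. ∎
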